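# Sufficient optimality conditions and the dual Riccati inequality for multiple integrals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Młynarska (1997) derived a strong relative minimum of a simple integral from a dual Riccati inequality whose solution $Q$ may be singular. We extend her theorem to multiple integrals of vector-valued maps with fixed boundary values. Suppose that a $C^1$ extremal satisfies the strengthened Legendre and Weierstrass conditions, or a quasiconvex substitute for them, and that a partial differential dual Riccati inequality is solvable. Then the extremal is a strict minimum, with a growth estimate, among uniformly close maps whose deviation from it takes values in the range of $Q$. No upper growth bound is imposed on the Lagrangian. If $Q$ has a positive crossing form, the inequality is also necessary for the estimate, provided that the second variation may be replaced by a quadratic minorant. For scalar maps no replacement is needed.

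**Keywords:** calculus of variations, multiple integrals, dual Riccati inequality, sufficient optimality conditions, relative minimum

## 1. The dual Riccati inequality

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^m$, an exponent $r\in[1,\infty)$, a map $\bar x\in C^1(\bar\Omega;\mathbb R^n)$ and a Borel function $L:\bar\Omega\times\mathbb R^n\times\mathbb R^{n\times m}\to\mathbb R\cup\{+\infty\}$. Our subject is the problem

$$\text{minimize } J(x):=\int_\Omega L(t,x(t),\nabla x(t))\,dt\quad\text{subject to } x-\bar x\in W_0^{1,r}\cap L^\infty. \tag{1}$$

Maps satisfying the constraint are called feasible. Unless stated otherwise, function spaces consist of maps $\Omega\to\mathbb R^n$, extended by zero when convenient. Throughout, we assume that near the compact set

$$\Gamma:=\{(t,\bar x(t),\nabla\bar x(t)):t\in\bar\Omega\}$$

the function $L=L(t,x,F)$ is finite and continuous together with its first and second derivatives in $(x,F)$. A single argument $t$, as in $L_F(t)$, means evaluation on $\Gamma$. The second variation is $J''(h):=\int_\Omega\omega(t;h,\nabla h)\,dt$, where

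$$\omega(t;h,Z):=\langle L_{xx}(t)h,h\rangle+2\langle L_{Fx}(t)h,Z\rangle+\langle L_{FF}(t)Z,Z\rangle .$$

If $L_{FF}(t)$ is positive definite, we put $A:=-L_{FF}^{-1}L_{Fx}$, $B:=L_{FF}^{-1}$ and $C:=L_{xx}-L_{xF}L_{FF}^{-1}L_{Fx}$. The letters $c,K$ denote positive constants which may vary.

For $m=1$ there are two Riccati tests for a strong minimum. The primal one, used by Clarke, Zeidan (1986), comes from a verification function quadratic in $x$. The dual one comes from the dual dynamic programming of Nowakowski (1992) and is Theorem 3.1 of Młynarska (1997). That theorem assumes $L\in C^2$, the Euler equation, the strengthened Legendre and Weierstrass conditions, and a symmetric $C^1$ solution of

$$-\dot Q+AQ+QA^T+B-QCQ<0. \tag{2}$$

It asserts that $\bar x$ minimizes $J$ among the smooth feasible arcs $x=\bar x+Q(p-\bar p)$, where $\bar p(t)=L_F(t)$ and $p$ is absolutely continuous and close to $\bar p$. We understand closeness as $|p(t)-\bar p(t)|<\epsilon$, which is what the proof there uses. Since $Q$ may be singular, the test applies also to extremals which are not local minima. Dual conditions for control and Bolza problems are given in Młynarska (2001) and Galewska (2003). Dual dynamic programming in several variables is developed in Galewska, Nowakowski (2006).

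We first write (2) in several variables. A *pair* $(Q,P)$ consists of real $n\times n$ matrix functions $Q,P^1,\dots,P^m$ which, in a neighbourhood of $\bar\Omega$, are of class $C^1$ and satisfy

$$Q^TP^\alpha=(P^\alpha)^TQ,\qquad\alpha=1,\dots,m. \tag{3}$$

We regard $P$ as the linear map sending $q\in\mathbb R^n$ to the matrix with columns $P^\alpha q$. We also put

$$R:=\sum_\alpha\left(Q^T\partial_\alpha P^\alpha-(P^\alpha)^T\partial_\alpha Q\right).$$

This matrix is symmetric by (3).

DEFINITION 1.1 *A matrix function $Q$ is regular if it belongs to a pair $(Q,P)$ such that*

$$\sum_\alpha\langle P^\alpha(t)q,\partial_\alpha Q(t)q\rangle>0\quad\text{for } t\in\bar\Omega,\ 0\ne q\in\ker Q(t). \tag{4}$$

For $m=1$ the expression in (4) is, up to sign, the crossing form of Robbin, Salamon (1993).

DEFINITION 1.2 *A minorant is a quadratic form $\omega_0(t;h,Z)$, with coefficients continuous on $\bar\Omega$, such that $\int_\Omega\omega_0(t;h,\nabla h)\,dt\le J''(h)$ for all $h\in H_0^1$. A pair $(Q,P)$ satisfies the dual Riccati inequality with the minorant $\omega_0$ if*

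$$\omega_0(t;Qq,Z)-2\langle Pq,Z\rangle-\langle Rq,q\rangle>0\quad\text{for } t\in\bar\Omega,\ (q,Z)\neq(0,0). \tag{5}$$

The basic choice is $\omega_0=\omega$. Subtracting a quadratic null Lagrangian from $\omega$ gives another, which is useful when $L_{FF}$ is indefinite. If $\omega_0=\omega$ and $L_{FF}>0$, minimization over $Z$ turns (5) into

$$R+P^TAQ+Q^TA^TP+P^TBP-Q^TCQ<0. \tag{6}$$

For $m=1$ and $P=I$ this is (2). The choice $Q=I$ gives the primal inequality; for the primal duality method in several variables see Pickenhain, Tammer (1991).

PROPOSITION 1.1 *If $(Q,P)$ satisfies (5), then $Q$ is regular and, for some $c>0$,*

$$J''(Qq)\ge c\|\nabla(Qq)\|_2^2\quad\text{for all } q\in C_c^\infty. \tag{7}$$

Proof. Taking $Z=0$ and $q\in\ker Q(t)$ in (5) gives (4). Now let $h=Qq$ with $q\in C_c^\infty$. By (3),
$$\langle Qq,P^\alpha\partial_\alpha q\rangle=\langle P^\alpha q,\partial_\alpha h-(\partial_\alpha Q)q\rangle .$$
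This yields the Picone-type identity

$$\sum_\alpha\partial_\alpha\langle h,P^\alpha q\rangle=2\langle Pq,\nabla h\rangle+\langle Rq,q\rangle,$$

whose left side has integral zero. By compactness, the form in (5) is at least $c|Z|^2$. Substituting $Z=\nabla h$ and integrating, we get (7). ∎

Under the Euler equation and a Weierstrass-type condition, Theorem 3.1 below shows that (5) makes $\bar x$ a minimum among all uniformly close feasible maps with $x(t)-\bar x(t)\in\operatorname{Im}Q(t)$. Here $m$ and $n$ are arbitrary, and no regularity or bound is required of a dual variable. Theorem 3.2 gives a converse for regular $Q$.

## 2. Sufficiency and the Weierstrass and Jacobi conditions

We use the Euler equation in its weak form

$$\int_\Omega\left(\langle L_x(t),h\rangle+\langle L_F(t),\nabla h\rangle\right)dt=0\quad\text{for } h\in W_0^{1,1}. \tag{8}$$

The excess function is
$$E(t,x,G,F):=L(t,x,F)-L(t,x,G)-\langle L_F(t,x,G),F-G\rangle .$$
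The strengthened Legendre and Weierstrass conditions read

$$L_{FF}>0\text{ on }\Gamma,\qquad E(t,x,G,F)\ge0\ \text{ for }(t,x,G)\text{ near }\Gamma\text{ and all }F. \tag{9}$$

Hestenes (1948) proved sufficiency theorems for multiple integrals from pointwise conditions on $E$ and positivity of $J''$; see also Taheri (2001). For $m,n\ge2$ pointwise conditions on $E$ are not necessary, and quasiconvexity takes their place. Zhang (1992) used it to obtain minimality on small subdomains. Grabovsky, Mengesha (2009) proved sufficiency for quasiconvex Lagrangians with power growth of order at least two, under coercivity and uniform continuity assumptions. Other proofs and extensions are due to Campos Cordero (2017) and Campos Cordero, Koumatos (2020). These three papers allow a free part of the boundary, which we do not consider. The preprint arXiv:2612.29790 contains a version without growth assumptions, for variations with a prescribed gradient bound.

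The theorems on strong local minima just quoted require $J''$ to be positive on all variations. Under (5), however, $J''$ can have an arbitrarily large negative index (Example 3.1).

The next condition covers both the pointwise and the quasiconvex case. Put

$$\Phi(Z):=|Z|^2\ \text{ if }|Z|\le1,\qquad \Phi(Z):=|Z|^r\ \text{ if }|Z|>1.$$

DEFINITION 2.1 *Condition (W) holds if each point of $\Gamma$ has a neighbourhood $\mathcal N$ such that*

$$E(t,x,G,G+Z)\ge g(Z)+c\,\Phi(Z)\quad\text{for }(t,x,G)\in\mathcal N,\ Z\in\mathbb R^{n\times m}. \tag{10}$$

*Here $c>0$ and the Borel function $g$ may depend on $\mathcal N$. We require that $|g|\le K\Phi$ and that $\int_{\mathbb R^m} g(\nabla\varphi)\,dt\ge0$ for all compactly supported $\varphi\in W^{1,r}(\mathbb R^m;\mathbb R^n)$.*

Away from $\Gamma$, this restricts $L$ only from below. It ensures that $J(x)\in\mathbb R\cup\{+\infty\}$ is defined for feasible $x$ uniformly close to $\bar x$.

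PROPOSITION 2.1 *Condition (W) holds in each of the following cases.*

*(a) $r=1$ and (9) holds.*

*(b) For $(t,x),(t',x')$ near the graph of $\bar x$ and $|F-F'|\le1$, we have $|L(t,x,F)|\le K(1+|F|^r)$ and*

$$|L(t,x,F)-L(t',x',F')|\le\sigma(|t-t'|+|x-x'|+|F-F'|)\,(1+|F|^r),$$

*where $\sigma(s)\to0$ as $s\to0$. Moreover, there is $c_0>0$ such that, for all $(t_0,x_0,F_0)\in\Gamma$ and $\varphi\in C_c^\infty(\mathbb R^m;\mathbb R^n)$,*

$$\int_{\mathbb R^m}E(t_0,x_0,F_0,F_0+\nabla\varphi)\,dt\ge c_0\int_{\mathbb R^m}\Phi(\nabla\varphi)\,dt .$$

Proof. (a) We omit the arguments $t,x$. Choose $\mathcal N$, $\kappa>0$ and $\delta\in(0,1]$ so that $L_{FF}(G')\ge\kappa I$ and $E(G',\cdot)\ge0$ whenever $(t,x,G)\in\mathcal N$ and $|G'-G|\le\delta$. For $|Z|\le\delta$ we have $E(G,G+Z)\ge\kappa|Z|^2/2$. For $|Z|>\delta$, put $G'=G+\delta Z/|Z|$. Then

$$\begin{aligned}E(G,G+Z)&=E(G',G+Z)+E(G,G')+\langle L_F(G')-L_F(G),G+Z-G'\rangle\\&\ge\kappa\delta^2/2+\kappa\delta(|Z|-\delta)\ge\kappa\delta|Z|/2 .\end{aligned}$$

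So (10) holds with $g=0$.

(b) Take $g(Z)=E(t_0,x_0,F_0,F_0+Z)-c_0\Phi(Z)$. This function is continuous and $|g|\le K\Phi$, so its integral inequality extends to $W^{1,r}$ by density. It remains to arrange that

$$|E(t,x,G,G+Z)-E(t_0,x_0,F_0,F_0+Z)|\le\tfrac{c_0}{2}\Phi(Z)\quad\text{on }\mathcal N.$$

For $|Z|\le\delta$, with $\delta$ and $\mathcal N$ small, this follows from the continuity of $L_{FF}$. For $|Z|>\delta$ it follows from the bound involving $\sigma$ and the continuity of $L_F$, after a further shrinking of $\mathcal N$. ∎

Inequality (7) is the Jacobi condition on the class of variations $Qq$. One might expect it to give a strong minimum in that class when combined with (8) and (9). In two variables this is false, because of the familiar fact that the area functional does not see sets of length zero.

EXAMPLE 2.1 Let $m=2$ and $n=r=1$. Let $\Omega$ be a disc containing a middle-thirds Cantor set $\Sigma$, and let $Q$ be a smooth function with zero set $\Sigma$. As $\Sigma$ has positive capacity, the first Dirichlet eigenvalues satisfy $\lambda_1(\Omega)<\lambda_1(\Omega\setminus\Sigma)$. Choose $\lambda$ strictly between them and put

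$$L=\sqrt{1+|F|^2}-\tfrac\lambda2|x|^2,\qquad\bar x=0 .$$

Then (8) and (9) hold. So does (7), since $Qq\in H_0^1(\Omega\setminus\Sigma)$.

Take $\psi\in C_c^\infty$ with $J''(\psi)<0$, so that $J(s\psi)<J(0)$ for small $s>0$. Covering $\Sigma$ by $2^j$ discs of radius $O(3^{-j})$, we obtain smooth functions $0\le\chi_j\le1$ which vanish near $\Sigma$ and tend to $1$ in $W^{1,1}$. Hence $J(s\chi_j\psi)<J(0)$ for large $j$. These maps have the form $Qq$ with $q\in C_c^\infty$, and their uniform norms are at most $s\|\psi\|_\infty$.

Thus a proof has to use the other consequence of (5), the regularity of $Q$.

## 3. The main results

We use three standard facts about $W^{1,1}(\mathbb R^m)$ (Federer, Ziemer, 1972; Evans, Gariepy, 1992, Chapters 4 and 5).

- Every function has Lebesgue points outside a set of Hausdorff measure $\mathcal H^{m-1}$ zero. We always use the resulting representative.
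- This representative is absolutely continuous on almost every line of any given direction.
- A norm-convergent sequence has a subsequence converging $\mathcal H^{m-1}$-a.e.

For $m=1$, "$\mathcal H^{m-1}$-a.e." means everywhere.

DEFINITION 3.1 *A feasible map $x$ lies in a set $T\subset\Omega\times\mathbb R^n$ if $(t,x(t))\in T$ for $\mathcal H^{m-1}$-a.e. $t\in\Omega$. If $\bar x$ lies in $T$ and $J(x)>J(\bar x)$ for every other feasible $x$ lying in $T$, we call $\bar x$ a strict strong minimum relative to $T$.*

We are concerned with

$$T_\epsilon:=\{(t,x)\in\Omega\times\mathbb R^n:\ x-\bar x(t)\in\operatorname{Im}Q(t),\ |x-\bar x(t)|<\epsilon\},$$

$$X_Q:=\{h\in W_0^{1,1}:\ h(t)\in\operatorname{Im}Q(t)\text{ for }\mathcal H^{m-1}\text{-a.e. }t\in\Omega\}.$$

By the facts above, $X_Q$ is a closed subspace of $W^{1,1}_0$, and its elements vanish $\mathcal H^{m-1}$-a.e. outside $\Omega$.

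We first reduce minimality to positivity of $J''$ on $X_Q\cap H_0^1$. This step follows the indirect method of Hestenes (1948) and Grabovsky, Mengesha (2009). The idea of passing through a Gårding inequality is taken from Campos Cordero, Koumatos (2020), and the choice of a cheap transition layer is a variant of De Giorgi's slicing argument.

LEMMA 3.1 *Under (W) there are $\delta,c,K>0$ such that*

$$\int_\Omega E(t,x,G,G+\nabla w)\,dt\ge c\int_\Omega\Phi(\nabla w)\,dt-K\|w\|_2^2 \tag{11}$$

*whenever $x,G$ are measurable, $w\in W_0^{1,r}$, and the uniform norms of $x-\bar x$, $G-\nabla\bar x$ and $w$ are at most $\delta$.*

Proof. By compactness of $\Gamma$, there are $\rho,\delta,c>0$ and finitely many functions $g$ from (W) with the following property. For every cube $D$ of side $\rho$ meeting $\Omega$, one of them satisfies
$$E(t,x,G,G+Z)\ge g(Z)+2c\Phi(Z)$$
for $t\in D\cap\Omega$, $|x-\bar x(t)|\le\delta$, $|G-\nabla\bar x(t)|\le\delta$ and all $Z$.

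Let $D'$ be the concentric cube of side $(1-s)\rho$, where $0<s<1$. Let $0\le\chi\le1$ be a smooth function supported in $D$ and equal to $1$ on $D'$; for different cubes we use translates of one function. If $\delta\|\nabla\chi\|_\infty\le1$, then $\Phi(\nabla(\chi w))\le K(\Phi(\nabla w)+|\nabla\chi|^2|w|^2)$. Therefore

$$\int_Dg(\nabla w)\ge\int_D\big(g(\nabla w)-g(\nabla(\chi w))\big)\ge-K_1\int_{D\setminus D'}\big(\Phi(\nabla w)+|\nabla\chi|^2|w|^2\big),$$

with $K_1$ independent of $s$. Fix $s$ with $K_1ms\le c$, and then decrease $\delta$ so that $\delta\|\nabla\chi\|_\infty\le1$.

In a grid of such cubes, the layers $D\setminus D'$ occupy a volume fraction at most $ms$. Averaging over translations, we find a grid whose layers carry at most $ms\int_\Omega\Phi(\nabla w)$. Summation over this grid gives (11), since $g(0)=0$. ∎

Take $x=\bar x$, $G=\nabla\bar x$ and $w=s\psi$ in (11), where $\psi\in C_c^\infty$, and let $s\to0$. After absorbing the lower-order terms, we obtain

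$$J''(u)\ge c\|\nabla u\|_2^2-K\|u\|_2^2\quad\text{for }u\in H_0^1. \tag{12}$$

PROPOSITION 3.1 *Assume (8) and (W). Let $X$ be a closed subspace of $W_0^{1,1}$ such that $J''(u)>0$ for all nonzero $u\in X\cap H_0^1$. Then there are $\epsilon,c>0$ such that*
$$J(\bar x+h)-J(\bar x)\ge c\int_\Omega\Phi(\nabla h)\,dt$$
*for all $h\in X\cap W_0^{1,r}$ with $\|h\|_\infty\le\epsilon$.*

Proof. Otherwise there are nonzero $h_k\in X\cap W_0^{1,r}$ with $\|h_k\|_\infty\to0$ and

$$J(\bar x+h_k)-J(\bar x)<\tau_k^2/k,\qquad\tau_k:=\Big(\int_\Omega\Phi(\nabla h_k)\,dt\Big)^{1/2}.$$

Put $u_k=h_k/\tau_k$. Write $\nabla u_k=a_k+b_k$, where $a_k$ equals $\nabla u_k$ on $\{|\nabla h_k|\le1\}$ and vanishes elsewhere. Then

$$\|a_k\|_2\le1,\qquad\|b_k\|_1\le\tau_k,\qquad\int_\Omega|u_k||\nabla u_k|\le\|u_k\|_2+\|h_k\|_\infty. \tag{13}$$

For $\psi\in C_c^\infty$ put $G_k=\nabla\bar x+\tau_k\nabla\psi$ and

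$$\begin{aligned}e_k&=\tau_k^{-2}\big(L(t,\bar x+h_k,G_k)-L(t)-\langle L_x(t),h_k\rangle-\tau_k\langle L_F(t),\nabla\psi\rangle\big),\\ d_k&=\tau_k^{-1}\big(L_F(t,\bar x+h_k,G_k)-L_F(t)\big).\end{aligned}$$

Suppose that $k$ is large and $\tau_k\psi$ is small in $C^1$. The definition of $E$, equation (8), and (11) with $w=h_k-\tau_k\psi$ give

$$\frac1k\ge\frac{c}{\tau_k^2}\int_\Omega\Phi(\nabla h_k-\tau_k\nabla\psi)-K\|u_k-\psi\|_2^2+\int_\Omega e_k+\int_\Omega\langle d_k,\nabla u_k-\nabla\psi\rangle. \tag{14}$$

First take $\psi=0$. Then $|e_k|\le K|u_k|^2$ and $|d_k|\le K|u_k|$, so (13) and (14) yield

$$1/k\ge c-K\big(\|u_k\|_2^2+\|u_k\|_2+\|h_k\|_\infty\big).$$

Hence $\liminf\|u_k\|_2>0$, and $\tau_k=\|h_k\|_2/\|u_k\|_2\to0$.

Let $s=1+1/m$. The Sobolev inequality for $|u_k|^2$, together with (13), gives $\|u_k\|_{2s}^2\le K(\|u_k\|_{2s}+1)$. Thus $(u_k)$ is bounded in $L^{2s}$ and in $W_0^{1,1}$. By Rellich's theorem and interpolation, a subsequence converges in $L^2$ to some $u\ne0$. Since $b_k\to0$ in $L^1$, we have $a_k\rightharpoonup\nabla u$ in $L^2$ and $u_k\rightharpoonup u$ in $W_0^{1,1}$. Consequently $u\in X\cap H_0^1$.

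Now fix any $\psi\in C_c^\infty$. Taylor's formula gives $e_k\to\frac12\omega(t;u,\nabla\psi)$ in $L^1$ and $d_k\to L_{Fx}u+L_{FF}\nabla\psi$ in $L^2$. Moreover,
$$\int_\Omega|d_k||b_k|\le\tau_k\|d_k\|_\infty\to0 .$$
Dropping the nonnegative first term on the right of (14) and passing to the limit, we get

$$0\ge-K\|u-\psi\|_2^2+\frac12\int_\Omega\omega(t;u,\nabla\psi)+\int_\Omega\langle L_{Fx}u+L_{FF}\nabla\psi,\nabla u-\nabla\psi\rangle .$$

Letting $\psi\to u$ in $H_0^1$ gives $J''(u)\le0$, a contradiction. ∎

The main task is to pass from the smooth variations $Qq$ in (7) to the whole of $X_Q\cap H_0^1$. The set $\{\det Q=0\}$ need not be a manifold, and the rank of $Q$ may vary along it. Moreover, (4) controls only a sum over all coordinate directions. The next lemma shows that $Q$ nevertheless splits locally into blocks, each monotone in a direction of its own.

LEMMA 3.2 *Let $Q$ be regular and $t_0\in\bar\Omega$. Near $t_0$ there are invertible complex $C^1$ matrix functions $U,V$ such that*

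$$UQV=\operatorname{diag}(I,Q_1,\dots,Q_l),$$

*where each $Q_j$ is Hermitian and $\partial_{\nu_j}Q_j(t_0)>0$ for some unit vector $\nu_j\in\mathbb R^m$. Blocks of either kind may be absent.*

Proof. We argue by induction on the size, in a larger class. It consists of the square complex $C^1$ matrices $Q$ for which there are $C^1$ matrices $P^\alpha$ such that each $Q^*P^\alpha$ is Hermitian near $t_0$ and (4) holds at $t_0$ for the real part of the sum.

This class is preserved by the substitution
$$(Q,P^\alpha)\mapsto(UQV,(U^*)^{-1}P^\alpha V).$$
Indeed, the terms of (4) containing derivatives of $U$ or $V$ vanish, because $Qv=0$ implies $Q^*P^\alpha v=0$. If a member of the class is block diagonal with square blocks, then each block belongs to the class: use the corresponding diagonal blocks of $P^\alpha$.

If $Q(t_0)\neq0$, row and column operations reduce $Q$ to $\operatorname{diag}(1,Q')$, and induction applies. So let $Q(t_0)=0$. Put $D_\beta=\partial_\beta Q(t_0)$ and $P_0^\alpha=P^\alpha(t_0)$. Then

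$$D_\beta^*P_0^\alpha=(P_0^\alpha)^*D_\beta\ \text{ for all }\alpha,\beta,\qquad S:=\sum_\alpha D_\alpha^*P_0^\alpha>0. \tag{15}$$

Choose a real linear combination $P_\eta=\sum\eta_\alpha P_0^\alpha$ of maximal rank, and let $P_\eta v=0$. Then $P_0^\alpha v\in\operatorname{Im}P_\eta$, since otherwise $P_\eta+sP_0^\alpha$ would have larger rank for small real $s\ne0$. By (15), $D_\alpha v$ is orthogonal to $\operatorname{Im}P_\eta$. Hence $\langle Sv,v\rangle=0$ and $v=0$, so $P_\eta$ is invertible. Exchanging the roles of the two families shows that some real combination $D_\xi$ of the $D_\beta$ is invertible as well.

Multiply $Q$ and all $P^\alpha$ on the right by $(\sum\eta_\alpha P^\alpha(t))^{-1}$, and keep the notation. Near $t_0$ we now have $Q=Q^*$ and $QP^\alpha=(P^\alpha)^*Q$. For a complex polynomial $f$ in $m$ noncommuting variables, put

$$Y=f(P^1,\dots,P^m),\qquad Y'=f((P^1)^*,\dots,(P^m)^*).$$

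Then $QY=Y'Q$ near $t_0$, and $D_\xi Y(t_0)=Y'(t_0)D_\xi$. In particular, $Y(t_0)$ and $Y'(t_0)$ are similar.

Suppose that some $Y(t_0)$ has two distinct eigenvalues. Take the Riesz projections $\Pi(t)$ of $Y(t)$ and $\Pi'(t)$ of $Y'(t)$ for a small circle around one of them. These projections are of class $C^1$, have equal rank, differ from $0$ and $I$, and satisfy $Q\Pi=\Pi'Q$. In $C^1$ bases adapted to them, $Q$ is block diagonal with two smaller square blocks. Induction again applies.

In the remaining case, every element of the algebra generated by $I$ and the $P_0^\alpha$ has a single eigenvalue. By Burnside's theorem, an irreducible unital algebra of complex matrices is a full matrix algebra. Hence all composition factors of our algebra's action are one-dimensional. It follows that

$$P_0^\alpha=\nu^\alpha I+N^\alpha,$$

where the $N^\alpha$ are strictly triangular in a common basis. The numbers $\nu^\alpha$ are real, because $P_0^\alpha$ is similar to its adjoint. Therefore $D_\beta N^\alpha=(N^\alpha)^*D_\beta$.

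If the $N^\alpha$ are not all zero, a longest nonzero product of them supplies a vector $v=N^\gamma w\ne0$ annihilated by every $N^\alpha$. Then
$$\langle D_\beta v,v\rangle=\langle D_\beta w,N^\gamma v\rangle=0\quad\text{for all }\beta.$$
So $\langle Sv,v\rangle=\sum\nu^\alpha\langle D_\alpha v,v\rangle=0$, contrary to (15). Thus all $N^\alpha$ vanish, and $\sum\nu^\alpha\partial_\alpha Q(t_0)=S>0$. The matrix $Q$ is then a single block of the required kind. ∎

PROPOSITION 3.2 *Let $Q$ be regular. Then $Q$ is invertible a.e. in $\Omega$, and for $u\in H_0^1$ the following are equivalent:*

*(a) $u\in X_Q$;*

*(b) $u=Qq$ for some $q\in L^2$;*

*(c) $u$ is a limit in $H_0^1$ of maps $Qq_k$ with $q_k\in C_c^\infty$.*

Proof. Around $t_0\in\bar\Omega$ choose a small ball $O$ on whose closure Lemma 3.2 holds with $\partial_{\nu_j}Q_j\ge\kappa I$, $\kappa>0$. Consider a chord of $O$ parallel to $\nu_j$, with arc length parameter $s$. Along it, the ordered eigenvalues of $Q_j$ increase at rate at least $\kappa$. So $Q_j$ is singular at only finitely many points $s_0$ of the chord, and near each of them

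$$|Q_j(s)^{-1}|=O(|s-s_0|^{-1}). \tag{16}$$

By Fubini's theorem, $Q$ is invertible a.e.

(a)⇒(b). Using a partition of unity, we may assume that $u$ is compactly supported in $O$. Write $Uu=(v_0,v_1,\dots,v_l)$ according to the blocks, and fix $j\ge1$. Almost every line parallel to $\nu_j$ misses a given $\mathcal H^{m-1}$-null set. Hence, on almost every such chord, $v=v_j$ is absolutely continuous, $\dot v\in L^2$, and $v(s)\in\operatorname{Im}Q_j(s)$ for every $s$.

Away from the singular points, put $y=Q_j^{-1}v$ and $\phi=\langle y,v\rangle$. Then

$$\dot\phi=2\operatorname{Re}\langle y,\dot v\rangle-\langle\dot Q_jy,y\rangle\le\frac2\kappa|\dot v|^2-\frac\kappa2|y|^2 .$$

At a singular point write $v(s_0)=Q_j(s_0)e$. By the Cauchy–Schwarz inequality, $z:=v-Q_je$ is $o(|s-s_0|^{1/2})$. In view of (16), the function

$$\phi=\langle Q_j^{-1}z,z\rangle+2\operatorname{Re}\langle z,e\rangle+\langle Q_je,e\rangle$$

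extends continuously across $s_0$. It also vanishes near the ends of the chord. Integrating between consecutive singular points and adding, we obtain the Hardy inequality

$$\int|Q_j^{-1}v|^2\,ds\le\frac4{\kappa^2}\int|\dot v|^2\,ds .$$

Integration over the chords gives $Q_j^{-1}v_j\in L^2(O)$. Hence
$$Q^{-1}u=V(v_0,Q_1^{-1}v_1,\dots,Q_l^{-1}v_l)\in L^2 .$$

(b)⇒(c). Extend $q$ by zero. We may assume that it is supported in a small ball which either lies in $\Omega$ or is centred on $\partial\Omega$. Let $q_k=\rho_k*q$, where $\rho_k(t)=k^m\rho(kt)$ is a mollifier. In the boundary case, take $\rho$ supported in a cone pointing into the Lipschitz domain $\Omega$. Then $q_k\in C_c^\infty$ for large $k$.

The lemma of Friedrichs (1944) states that $Q(\rho_k*q)-\rho_k*(Qq)\to0$ in $H^1$ when $Q\in C^1$ and $q\in L^2$ has compact support. Since $\rho_k*u\to u$ in $H^1$, (c) follows.

(c)⇒(a). This holds because $X_Q$ is closed. ∎

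We can now prove the sufficiency theorem.

THEOREM 3.1 *Let $m,n\ge1$. Assume that $\bar x$ satisfies (8) and (W), and that a pair $(Q,P)$ satisfies the dual Riccati inequality (5) with some minorant. Then there are $\epsilon,c>0$ such that*

$$J(x)\ge J(\bar x)+c\int_\Omega\Phi(\nabla x-\nabla\bar x)\,dt \tag{17}$$

*for every feasible $x$ lying in $T_\epsilon$. In particular, $\bar x$ is a strict strong minimum relative to $T_\epsilon$.*

Proof. By Proposition 1.1, $Q$ is regular and (7) holds. By Proposition 3.2, inequality (7) extends to $J''(u)\ge c\|\nabla u\|_2^2$ for all $u\in X_Q\cap H_0^1$. Now apply Proposition 3.1 with $X=X_Q$. ∎

Combining this with Proposition 2.1(a), we get the version with classical hypotheses.

COROLLARY 3.1 *Let $r=1$. If (8) and (9) hold and a pair $(Q,P)$ satisfies (6) on $\bar\Omega$, then the conclusion of Theorem 3.1 holds.*

Theorem 3.1 of Młynarska (1997) follows by taking $m=1$ and $P=I$. Indeed, a symmetric solution of (2) has a symmetric $C^1$ extension beyond the interval. Every feasible arc $\bar x+Q(p-\bar p)$ with $\|p-\bar p\|_\infty<\epsilon/(1+\|Q\|_\infty)$ lies in $T_\epsilon$.

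The comparison set is also larger than hers. Her set narrows as $Q(t)$ approaches a singular matrix, whereas $T_\epsilon$ contains the full ball of radius $\epsilon$ over every point at which $Q$ is invertible.

EXAMPLE 3.1 Take $L$ and $\bar x=0$ as in Example 2.1, but with arbitrary $m$, $n$, $\Omega$ and $\lambda>0$. Then $A=0$, $B=I$ and $C=-\lambda I$. Choose $k$ and $\theta$ with $\lambda/k^2<\theta<1$. Let $\Theta=kt_1I+\Theta_0(t_2,\dots,t_m)$, where $\Theta_0$ is any symmetric $C^1$ matrix function. Put

$$Q=\sin\Theta,\qquad P^1=\theta k\cos\Theta,\qquad P^2=\dots=P^m=0 .$$

Then $R=-\theta k^2I$, and the left side of (6) equals

$$-\theta(1-\theta)k^2\cos^2\Theta-(\theta k^2-\lambda)\sin^2\Theta<0 .$$

So $0$ is a strict strong minimum relative to $T_\epsilon$. The negative index of $J''$ tends to infinity with $\lambda$. For suitable $m$, $n$ and $\Theta_0$, the set $\{\det Q=0\}$ has self-intersections and conical points.

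Finally, we show that for regular $Q$ the hypothesis (5) is necessary for (17).

THEOREM 3.2 *Assume (8) and (W), and let $Q$ be regular. The following are equivalent:*

*(i) some pair $(Q,P)$ satisfies (5) with some minorant $\omega_0$;*

*(ii) for some $\epsilon,c>0$, estimate (17) holds for all feasible $x$ lying in $T_\epsilon$;*

*(iii) the Jacobi condition (7) holds.*

*If $n=1$, they are also equivalent to (i) with $\omega_0=\omega$.*

Proof. Theorem 3.1 gives (i)⇒(ii). Substituting $x=\bar x+sQq$ in (17) and letting $s\to0$ gives (ii)⇒(iii).

Assume (iii). By Proposition 3.2 and (12), we can fix $\theta>0$ so small that the form
$$J''_\theta(u):=J''(u)-\theta(\|u\|_2^2+\|\nabla u\|_2^2)$$
is positive on the nonzero elements of $X_Q\cap H_0^1$ and satisfies an inequality of the form (12). The latter property makes it weakly lower semicontinuous on $H_0^1$.

Take $P$ from Definition 1.1. By (4) and compactness, there are $K,\kappa>0$ with $K|Qq|^2-\langle Rq,q\rangle\ge\kappa|q|^2$ on $\bar\Omega$. Hence, for a sufficiently small fixed $s>0$,

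$$\theta(|Z|^2+|Qq|^2)-2s\langle Pq,Z\rangle-s\langle Rq,q\rangle\ge\frac\theta2|Z|^2+\frac{s\kappa}2|q|^2 .$$

For $\delta>0$ put $M_\delta=(QQ^T+\delta I)^{-1}$ and

$$\omega_0(t;h,Z)=\theta(|Z|^2+|h|^2)-\frac{s\kappa}4\langle M_\delta h,h\rangle .$$

Since $\langle M_\delta Qq,Qq\rangle\le|q|^2$, the pair $(Q,sP)$ satisfies inequality (5) with this form. It remains to show that $\omega_0$ is a minorant for some $\delta$.

If it is not, there are $\delta_k\to0$ and $u_k\in H_0^1$ with $\|u_k\|_2=1$ and

$$J''_\theta(u_k)+\frac{s\kappa}4\int_\Omega\langle M_{\delta_k}u_k,u_k\rangle<0 .$$

Then $(u_k)$ is bounded in $H_0^1$, and the integrals are bounded by a constant $K$. A weak limit point $u$ satisfies $\|u\|_2=1$ and $J''_\theta(u)\le0$. As $M_\delta$ decreases in $\delta$, we also have $\int_\Omega\langle M_\delta u,u\rangle\le K$ for every $\delta>0$. Monotone convergence gives $Q^{-1}u\in L^2$. So $u\in X_Q$ by Proposition 3.2, which contradicts the choice of $\theta$. This proves (i).

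Now let $n=1$ and assume (iii). Testing (12) with rapidly oscillating functions shows that $L_{FF}>0$ on $\Gamma$. Condition (3) is automatic. By (6), we need a $C^1$ vector field $P$ for which

$$f_P:=CQ^2-2Q\langle A,P\rangle-\langle BP,P\rangle+\langle P,\nabla Q\rangle-Q\operatorname{div}P$$

is positive on $\bar\Omega$. Suppose that there is none.

Since $f_P$ is concave in $P$, the continuous functions lying below some $f_P$ form a convex set. This set misses the open cone of positive functions. The Hahn–Banach theorem therefore gives a probability measure $\mu$ on $\bar\Omega$ with $\int f_P\,d\mu\le0$ for all $P$.

It follows that the linear functional $P\mapsto\int(\langle P,\nabla Q\rangle-Q\operatorname{div}P)\,d\mu$ is bounded in the norm of $L^2(\mu)$. Write it as $2\int\langle Y,P\rangle\,d\mu$ with $Y\in L^2(\mu)$. Then

$$\nabla(Q\mu)=(2Y-\nabla Q)\mu\ \text{ in }\mathbb R^m,\qquad\int\omega(t;Q,Y)\,d\mu\le0. \tag{18}$$

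The second relation is obtained by letting $P\to B^{-1}(Y-QA)$ in $L^2(\mu)$.

By the first relation, $Q\mu$ is a function of bounded variation. Hence the restriction of $\mu$ to $\{Q\ne0\}$ has a density $\rho\in L^1$, and $\nabla(Q^2\rho)=2Q\rho Y$. Put $q=\sqrt\rho\operatorname{sign}Q\in L^2$ and $u=Qq\ge0$. Differentiating $\sqrt{u^2+\delta}$ and letting $\delta\to0$, we find that $\nabla u=qY\in L^2(\mathbb R^m)$. As $u$ vanishes outside $\Omega$, it belongs to $H_0^1$. The second relation in (18) now reads

$$J''(u)+\int_{\{Q=0\}}\langle L_{FF}Y,Y\rangle\,d\mu\le0 .$$

By (iii) and Proposition 3.2, this forces $u=0$. So $\mu$ is concentrated on $\{Q=0\}$, and $Y=0$ $\mu$-a.e. The first relation in (18) then gives $\nabla Q=0$ $\mu$-a.e. This is impossible, because (4) implies that $\nabla Q\ne0$ at every zero of $Q$ in $\bar\Omega$. ∎

For $Q\equiv1$, the last assertion corresponds to the classical vector-field bounds for the first eigenvalue; see Protter (1960). For $n\ge2$ we do not claim that $\omega_0=\omega$ can always be used. Example 2.1 shows that regularity of $Q$ cannot be omitted from the implication (iii)⇒(ii).
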